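\documentclass[a4paper,12pt]{article}

\usepackage{amssymb,latexsym,amsthm,amsmath,amsfonts}
\usepackage{times}
\newcommand{\R}{\mathbb{R}}

\DeclareMathOperator{\dom}{dom}
\DeclareMathOperator{\ran}{ran}
\DeclareMathOperator{\cone}{cone}
\DeclareMathOperator{\sgn}{sgn}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}

\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}

\newcommand{\tos}{\rightrightarrows}
\newcommand{\inner}[2]{\langle #1,#2 \rangle}

\usepackage{hyperref}
\title{On linear perturbations of pre-maximal quasimonotone operators}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
Bueno and Cotrina proved that an operator $T$ on a real Banach space $X$ is pre-maximal monotone if $T+\alpha^*$ is pre-maximal quasimonotone for every $\alpha^*\in X^*$. We determine which of these perturbations are needed. We first construct, for each $d\in X\setminus\{0\}$ and each slab $\{\alpha^*:a<\inner{d}{\alpha^*}<b\}$, however thin, a non-monotone operator whose perturbations outside the slab are all pre-maximal quasimonotone. It follows that $X^*$ can be replaced by a subset exactly when this subset meets every such slab. Next, we consider operators which are assumed to be monotone, and we characterize the sufficient sets of perturbations when $\dim X\geq 2$. For these operators, if $\dim X\geq 3$, any four affinely independent perturbations are sufficient, and no three are.
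\end{abstract}

\section{Introduction}

A multivalued operator $T:X\tos X^*$ is monotone as soon as all its linear perturbations $T+\alpha^*$ are quasimonotone. This was shown by Aussel, Corvellec and Lassonde~\cite{ACL}, and a version including maximality was given by Aussel and Eberhard~\cite{AE}. Using the quasimonotone polar, Bueno and Cotrina~\cite[Proposition~4.12]{BC} obtained a version for \emph{pre-maximal} operators, those with only one maximal extension: if $T+\alpha^*$ is pre-maximal quasimonotone for all $\alpha^*\in X^*$, then $T$ is pre-maximal monotone in the sense of Mart\'inez-Legaz and Svaiter~\cite{MLS}.

The purpose of this paper is to find all the sets $A\subset X^*$ which can take the place of $X^*$ in the last statement. One could expect small sets to do so. Indeed, Hadjisavvas~\cite{H} proved that an operator with convex domain is monotone if its perturbations are quasimonotone along a single straight line, not orthogonal to the domain. See also Farajzadeh, Karamian and Plubtieng~\cite{FKP} and, for functions, Khanh and Lassonde~\cite{KL}. These works rely on the convexity of the domain and do not deal with maximality.

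Our first result is a lower bound, valid in every non-zero real Banach space. Given a slab $\{\alpha^*:a<\inner{d}{\alpha^*}<b\}$, we construct a non-monotone operator $T$ such that $T+\alpha^*$ is pre-maximal quasimonotone for every $\alpha^*$ outside the slab. Quasimonotonicity alone is easily achieved by an operator with two points. The difficulty is to make all the maximal extensions unique at the same time. We deduce that $A$ can replace $X^*$ if, and only if, $\inner{d}{A}$ is dense in $\R$ for every $d\in X\setminus\{0\}$. In particular, not even a weak$^*$-closed hyperplane of perturbations is enough.

The conclusion of Bueno and Cotrina has two parts, monotonicity and uniqueness of the maximal monotone extension, and we show that the second one requires much less. If $T$ is monotone and its range is not contained in a two-dimensional affine subspace, and $\dim X\geq 3$, then a \emph{single} pre-maximal quasimonotone perturbation makes $T$ pre-maximal monotone. For an arbitrary monotone operator, four affinely independent perturbations are enough. No reflexivity is needed. The proof combines the midpoint argument of~\cite[Proposition~4.12]{BC} with Fitzpatrick's function~\cite{F}, and treats the duality product as a quadratic form, as is done by Simons~\cite{S}.

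We finish with an example showing that the number four cannot be lowered. It leads to a description of all the sets of perturbations which are sufficient for monotone operators, when $\dim X\geq 2$.

\section{Preliminary notions and notation}

Throughout, $X\neq\{0\}$ is a real Banach space with dual $X^*$, and $\pi(x,x^*)=\inner{x}{x^*}$ is the duality product. An operator $T:X\tos X^*$ is regarded as a subset of $X\times X^*$, with projections $\dom(T)$ and $\ran(T)$. For $\alpha^*\in X^*$ we put
\begin{align*}
T+\alpha^*&=\{(x,x^*+\alpha^*):(x,x^*)\in T\},\\
\cone(T)&=\{(x,\lambda x^*):(x,x^*)\in T,\ \lambda\geq0\}.
\end{align*}
As in~\cite{BC}, the normal cone to a non-empty set $C\subset X$ is considered at every point of $X$:
\[
N_C(z)=\{z^*\in X^*:\inner{y-z}{z^*}\leq 0,\ \forall\,y\in C\}.
\]

Two pairs $(x,x^*)$ and $(y,y^*)$ are \emph{monotonically related} if $\inner{x-y}{x^*-y^*}\geq 0$, and \emph{quasimonotonically related} if
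\[
\min\{\inner{y-x}{x^*},\inner{x-y}{y^*}\}\leq 0.
\]
The first relation implies the second, and the second is preserved when $x^*$ and $y^*$ are multiplied by non-negative numbers. The \emph{monotone polar} $T^\mu$ and the \emph{quasimonotone polar} $T^\nu$ consist of the pairs related, in the respective sense, to all the elements of $T$. Thus $T^\mu\subset T^\nu$. The operator $T$ is \emph{monotone} if $T\subset T^\mu$, and \emph{quasimonotone} if $T\subset T^\nu$. It is \emph{pre-maximal monotone} if $T$ and $T^\mu$ are monotone, and \emph{pre-maximal quasimonotone} if $T$ and $T^\nu$ are quasimonotone. In both cases this means that $T$ has exactly one maximal extension in its class~\cite{MLS,BC}.

To estimate polars we use the sets
\[
V_T(z)=\{y\in X:\inner{z-y}{y^*}>0\text{ for some }y^*\in T(y)\}
\]
of~\cite{BC}. The definitions give at once
\begin{equation}\label{eq:V}
(z,z^*)\in T^\nu,\quad y\in V_T(z)\quad\Longrightarrow\quad\inner{y-z}{z^*}\leq 0.
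\end{equation}

We also need three standard facts about a continuous convex function $\theta:H\to\R$ on a Banach space $H$; see, for instance,~\cite{Z}.
\begin{enumerate}
\item[(C1)] The subdifferential $\partial\theta(x)$ is non-empty and consists of the $\xi\in H^*$ with $\xi\leq\theta'(x;\cdot)$. The subdifferential of a sum of such functions is the sum of their subdifferentials.
\item[(C2)] If $\eta_\varepsilon\in\partial\theta(x+\varepsilon n)$, then $\inner{n}{\eta_\varepsilon}\to\theta'(x;n)$ as $\varepsilon\downarrow0$.
\item[(C3)] If the set $\{\theta<0\}$ is non-empty and a continuous affine function $\Lambda$ is non-positive on it, then $\Lambda\leq\lambda\theta$ on $H$ for some $\lambda\geq0$.
\end{enumerate}
Here (C2) is the right continuity of the right derivative of a convex function of one variable, and (C3) is the multiplier rule under Slater's condition.

\section{The set of pre-maximal perturbations}

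\begin{definition}
The \emph{set of pre-maximal perturbations} of $T:X\tos X^*$ is
\[
P(T)=\{\alpha^*\in X^*:T+\alpha^*\text{ is pre-maximal quasimonotone}\}.
\]
A \emph{slab} with \emph{direction} $d\in X\setminus\{0\}$ is a set $\{\alpha^*\in X^*:a<\inner{d}{\alpha^*}<b\}$, where $a<b$ are real numbers.
\end{definition}

The quasimonotone polar commutes with translations in the first variable~\cite[Proposition~4.6]{BC}. Hence
\begin{equation}\label{eq:transl}
P\big(T-\{(x_0,x_0^*)\}\big)=P(T)+x_0^*,\qquad (x_0,x_0^*)\in X\times X^*.
\end{equation}

The next lemma records what the arguments of~\cite{ACL} and~\cite{BC} give.

\begin{lemma}\label{lem:slab}
If $(x,x^*),(y,y^*)\in T\cup T^\mu$ are not monotonically related, then $P(T)$ is disjoint from a slab with direction $y-x$.
\end{lemma}
\begin{proof}
By hypothesis, the inequalities
\[
-\inner{y-x}{x^*}<\inner{y-x}{\alpha^*}<-\inner{y-x}{y^*}
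\]
define a slab. For $\alpha^*$ in it, $(x,x^*+\alpha^*)$ and $(y,y^*+\alpha^*)$ are not quasimonotonically related. But if $\alpha^*\in P(T)$, then both $T+\alpha^*$ and $T^\mu+\alpha^*=(T+\alpha^*)^\mu$ are contained in the quasimonotone operator $(T+\alpha^*)^\nu$.
\end{proof}

In the opposite direction, we will verify pre-maximality with the following criterion.

\begin{lemma}\label{lem:crit}
Let $C=\{z\in X:a\leq\inner{z}{h^*}\leq b\}$, where $h^*\in X^*\setminus\{0\}$ and $a\leq b$. Let $S$ and $R$ be quasimonotone operators such that $\dom(R)\subset C$ and
\[
S^\nu\subset\cone(S)\cup\cone(R)\cup N_C.
\]
Then $S$ is pre-maximal quasimonotone.
\end{lemma}
\begin{proof}
The elements of $\cone(S)$ are quasimonotonically related to all of $S^\nu$. Those of $\cone(R)$ are related to each other and, as $\dom(R)\subset C$, to those of $N_C$. It remains to consider two elements of $N_C$. They have the form $(z_i,\lambda_ih^*)$, $i=1,2$, because a functional which is bounded above on $C$ vanishes on $\ker h^*$. If they were not related, then, up to a change of indices, $\lambda_1>0>\lambda_2$ and $\inner{z_2}{h^*}>\inner{z_1}{h^*}$. However, these signs force $\inner{z_1}{h^*}\geq b\geq a\geq\inner{z_2}{h^*}$.
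\end{proof}

\section{On non-monotone operators}

In this section we show that the slab in Lemma~\ref{lem:slab} is the only obstruction.

\subsection{The construction}

Assume $\dim X\geq2$ and fix $d\in X\setminus\{0\}$. Choose $h^*\neq0$ with $\inner{d}{h^*}=0$, a vector $f$ with $\inner{f}{h^*}=1$, and a closed complement $Y$, possibly $\{0\}$, of $\R d$ in $H=\ker h^*$. Thus
\[
X=H\oplus\R f,\qquad H=\R d\oplus Y.
\]
For $x=td+y\in H$, with $t\in\R$ and $y\in Y$, and for $\tau\in[-1,1]$, define
\[
\varphi(x)=\|y\|^2,\qquad g_\tau(x)=\tau t+(1-\tau^2)\varphi(x),\qquad g(x)=\max_{|\tau|\leq1}g_\tau(x).
\]
These functions are convex and continuous on $H$. Moreover, $g=\varphi$ on $Y$, and $|g(x+sd)-g(x)|\leq|s|$ for $s\in\R$. The set $\partial\varphi(td+y)$ does not depend on $t$, and its elements $\eta$ satisfy
\begin{equation}\label{eq:eta}
\inner{d}{\eta}=0,\qquad\inner{y}{\eta}=2\|y\|^2,\qquad|\inner{y'}{\eta}|\leq2\|y\|\|y'\|\quad(y'\in Y).
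\end{equation}

Our operator $T$ has as domain the union of the line $\R d$ and the hyperplane $H+f$. For $s\in\R$ and $x\in H$, let
\begin{equation}\label{eq:T}
\begin{aligned}
T(sd)&=\{z^*\in X^*:\inner{x'+f-sd}{z^*}\leq g(x'),\ \forall\,x'\in H\},\\
T(x+f)&=\{z^*\in X^*:z^*|_H\in\partial\varphi(x),\ \inner{x+f}{z^*}\geq g(x)\}.
\end{aligned}
\end{equation}
For fixed $s$, each continuous affine function on $H$ can be written as $\inner{\,\cdot+f-sd}{z^*}$ for a unique $z^*\in X^*$, and its linear part is $z^*|_H$. In this way $T(sd)$ corresponds to the set of all continuous affine minorants of $g$.

\begin{proposition}\label{pro:qm}
The operator $T$ is not monotone, and $T+\alpha^*$ is quasimonotone whenever $|\inner{d}{\alpha^*}|>1$.
\end{proposition}
\begin{proof}
The affine minorants $g_1$ and $g_{-1}$ yield $z_0^*\in T(0)$ and $z_1^*\in T(d)$ with $\inner{d}{z_0^*}=1$ and $\inner{d}{z_1^*}=-1$. So $T$ is not monotone.

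Two elements of $T$ over $H+f$ are monotonically related, because $\partial\varphi$ is monotone. If $x^*\in T(x+f)$ and $z^*\in T(sd)$, then $\inner{d}{x^*}=0$, so
\[
\inner{x+f-sd}{x^*}\geq g(x)\geq\inner{x+f-sd}{z^*},
\]
and these elements are monotonically related too. Adding $\alpha^*$ does not affect this. Finally, every $z^*\in T(sd)$ satisfies $|\inner{d}{z^*}|\leq1$. Hence $\inner{d}{z^*+\alpha^*}$ always has the sign of $\inner{d}{\alpha^*}$, and any two elements of $T+\alpha^*$ over $\R d$ are quasimonotonically related.
\end{proof}

The functions $g$ and $\varphi$ were chosen in view of the next inequality. For quantities indexed by $i=1,2$, the symbol $\Delta$ denotes the second minus the first; for instance, $\Delta g=g(x_2)-g(x_1)$.

\begin{lemma}\label{lem:ineq}
For $i=1,2$, let $x_i\in H$, $\xi_i\in\partial g(x_i)$, $\eta_i\in\partial\varphi(x_i)$ and $\tau_i=\inner{d}{\xi_i}$. Consider the non-negative numbers
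\begin{align*}
D_1&=\Delta g-\inner{\Delta x}{\xi_1},& D_2&=\inner{\Delta x}{\xi_2}-\Delta g,& D&=D_1+D_2,\\
E_1&=\Delta\varphi-\inner{\Delta x}{\eta_1},& E_2&=\inner{\Delta x}{\eta_2}-\Delta\varphi,& E&=E_1+E_2.
\end{align*}
Then $|\Delta\tau|\,|\Delta g-\Delta\varphi|\leq3(D+E)$.
\end{lemma}
\begin{proof}
Write $x_i=t_id+y_i$ and $r_i=\|y_i\|$, and note that $|\tau_i|\leq 1$. For fixed $y$, the function $t\mapsto g(td+y)$ is the conjugate of the continuous convex function $\tau\mapsto(\tau^2-1)\|y\|^2$ on $[-1,1]$. By biconjugation,
\[
\inf_{t\in\R}\big(g(td+y)-\tau t\big)=(1-\tau^2)\|y\|^2,\qquad|\tau|\leq1.
\]
Hence an affine minorant of $g$ with slope $\tau$ along $d$ is a minorant of $g_\tau$. Applying this to $g(x_i)+\inner{\,\cdot-x_i}{\xi_i}$, we get $g(x_i)=g_{\tau_i}(x_i)$ and
\begin{align*}
D_1&\geq g_{\tau_2}(x_2)-g_{\tau_1}(x_2)\geq r_2^2(\Delta\tau)^2,\\
D_2&\geq g_{\tau_1}(x_1)-g_{\tau_2}(x_1)\geq r_1^2(\Delta\tau)^2.
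\end{align*}
The inequalities on the right hold because $\tau_i$ maximizes, over $[-1,1]$, the polynomial $\tau\mapsto g_\tau(x_i)$, whose quadratic term is $-r_i^2\tau^2$. Their sum reads
\[
D\geq\Delta\tau\,\Delta t-(\tau_1+\tau_2)\Delta\tau\,\Delta\varphi\geq(r_1^2+r_2^2)(\Delta\tau)^2\geq0.
\]
In particular, $|\Delta\tau\,\Delta t|\leq D+2|\Delta\tau\,\Delta\varphi|$. By~\eqref{eq:eta}, $E=\inner{\Delta x}{\Delta\eta}\geq2(\Delta r)^2$, so
\[
|\Delta\tau\,\Delta\varphi|=(r_1+r_2)|\Delta\tau||\Delta r|\leq\tfrac12(r_1^2+r_2^2)(\Delta\tau)^2+(\Delta r)^2\leq\tfrac12(D+E).
\]
Finally, $g-\varphi=\max_{|\tau|\leq1}(\tau t-\tau^2\varphi)$ gives $|\Delta g-\Delta\varphi|\leq|\Delta t|+|\Delta\varphi|$. Therefore
\[
|\Delta\tau|\,|\Delta g-\Delta\varphi|\leq D+3|\Delta\tau\,\Delta\varphi|\leq3(D+E).\qedhere
\]
\end{proof}

\subsection{The polar of a perturbation}

Fix $\alpha^*\in X^*$ such that $\beta=\inner{d}{\alpha^*}$ satisfies $|\beta|\geq4$. Put
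\[
S=T+\alpha^*,\qquad C=H+[0,1]f,\qquad\psi(x)=\inner{x+f}{\alpha^*}+g(x)\quad(x\in H).
\]
Then
\begin{equation}\label{eq:S}
\begin{aligned}
S(sd)&=\{z^*:\inner{x'+f-sd}{z^*}\leq\psi(x')-\beta s,\ \forall\,x'\in H\},\\
S(x+f)&=\{z^*:z^*|_H\in\alpha^*|_H+\partial\varphi(x),\ \inner{x+f}{z^*}\geq\psi(x)\}.
\end{aligned}
\end{equation}

Although $\dom(S)$ does not meet the interior of $C$, the polar there is controlled by an explicit operator $R$, defined along segments which join $\R d$ to $H+f$. Given
\[
x\in H,\qquad w\in(0,1),\qquad\xi\in\partial g(x),\qquad\eta\in\partial\varphi(x),
\]
let $v=1-w$ and $s=\psi(x)/\beta$, and define $(z,z^*)$ by
\begin{equation}\label{eq:R}
z=vsd+w(x+f),\qquad z^*|_H=\alpha^*|_H+v\xi+w\eta,\qquad\inner{x+f-sd}{z^*}=0.
\end{equation}
This determines $z^*$, since $X=H\oplus\R(x+f-sd)$. Let $R$ be the set of all the pairs so obtained. Clearly $\dom(R)\subset C$.

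\begin{proposition}\label{pro:R}
The operator $R$ is quasimonotone.
\end{proposition}
\begin{proof}
Let $(z_i,z_i^*)\in R$, $i=1,2$, be given by~\eqref{eq:R} with data $x_i,w_i,\xi_i,\eta_i,v_i,s_i$. We keep the notation of Lemma~\ref{lem:ineq}, and set
\[
\Gamma=\Delta g-\Delta\varphi,\qquad\beta_i=\beta+v_1v_2\tau_i,\qquad c=v_1v_2w_1w_2.
\]
We have
\[
z_2-z_1=v_2(\Delta s)d+w_2\Delta x+(\Delta w)(x_1+f-s_1d),
\]
and $z_1^*$ vanishes at the last term. Also, $\inner{\Delta x}{\alpha^*}=\beta\Delta s-\Delta g$, by the definition of $s_i$. Hence
\begin{align*}
\inner{z_2-z_1}{z_1^*}
&=v_2(\beta+v_1\tau_1)\Delta s\\
&\qquad+w_2\big(\beta\Delta s-\Delta g+v_1(\Delta g-D_1)+w_1(\Delta\varphi-E_1)\big)\\
&=\beta_1\Delta s-w_1w_2\Gamma-v_1w_2D_1-w_1w_2E_1\\
&\leq\beta_1\Delta s-w_1w_2\Gamma-c(D_1+E_1).
\end{align*}
Exchanging the indices,
\[
\inner{z_1-z_2}{z_2^*}\leq-\beta_2\Delta s+w_1w_2\Gamma-c(D_2+E_2).
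\]
The numbers $\beta_1,\beta_2$ have the same sign and modulus at least $3$, and $|\Delta\beta|=v_1v_2|\Delta\tau|$. We can thus eliminate $\Delta s$ and apply Lemma~\ref{lem:ineq}:
\[
|\beta_2|\inner{z_2-z_1}{z_1^*}+|\beta_1|\inner{z_1-z_2}{z_2^*}\leq c\big(|\Delta\tau||\Gamma|-3(D+E)\big)\leq0.
\]
So the two duality products on the left are not both positive.
\end{proof}

\begin{proposition}\label{pro:polar}
$S^\nu\subset\cone(S)\cup\cone(R)\cup N_C$.
\end{proposition}
\begin{proof}
Let $(z,z^*)\in S^\nu$. Write $z=u+wf$, with $u\in H$ and $w\in\R$, and put $v=1-w$. Given $x\in H$, $\eta\in\partial\varphi(x)$ and $\rho\geq0$, the set $S(x+f)$ contains the functional with restriction $\alpha^*|_H+\eta$ and value $\psi(x)+\rho$ at $x+f$. Since $z-(x+f)=(u-wx)-v(x+f)$, we obtain
\begin{equation}\label{eq:top}
\inner{u-wx}{\alpha^*|_H+\eta}-v\big(\psi(x)+\rho\big)>0\quad\Longrightarrow\quad x+f\in V_S(z).
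\end{equation}
We distinguish four cases, and use~\eqref{eq:V} in each of them.

\medskip\noindent\emph{Case 1: $w>1$.}
As $v<0$, taking $\rho$ large in~\eqref{eq:top} shows that $H+f\subset V_S(z)$. Thus $z^*=\lambda h^*$ with $\lambda\geq0$, and $z^*\in N_C(z)$.

\medskip\noindent\emph{Case 2: $w\leq0$ and $z\notin\R d$.}
We first check that $\R d\subset V_S(z)$. If $w<0$, this holds because $S(sd)$ is non-empty and stable under the addition of negative multiples of $h^*$. If $w=0$, then $z=t_0d+y_0$ with $y_0\in Y\setminus\{0\}$. Take $\eta_j\in\partial\varphi(jy_0)$, for $j\geq1$. Since $\varphi\leq g$, the set $T(sd)$ contains an extension of $\eta_j$. Moreover, $\inner{z-sd}{\eta_j}=2j\|y_0\|^2\to\infty$, so $sd\in V_S(z)$ again. In both situations we conclude that $\inner{d}{z^*}=0$.

Next we show that, for each $y\in Y$ of sufficiently large norm, there is $t\in\R$ with $td+y+f\in V_S(z)$. For $x=td+y$, $\eta\in\partial\varphi(y)$ and $\rho=0$, the expression in~\eqref{eq:top} equals
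\[
\inner{u-y-vf}{\alpha^*}+\inner{u}{\eta}-2w\|y\|^2-\beta t-vg(td+y).
\]
If $1\leq v<4$, it is unbounded above as a function of $t$, because $v<|\beta|$. If $v\geq4$, its value at $t=0$ is $(v-2)\|y\|^2+O(1+\|y\|)$, by~\eqref{eq:eta}. This proves the assertion.

It follows that $\inner{y+f-z}{z^*}\leq0$ for all $y\in Y$ of large norm. Hence $z^*$ vanishes on $Y$, and $z^*=\lambda h^*$ for some $\lambda\in\R$. The set $V_S(z)$ contains a point where $h^*$ is larger than $w$: the origin if $w<0$, and a point of $H+f$ if $w=0$, since then $Y\neq\{0\}$. Therefore $\lambda\leq0$, and $z^*\in N_C(z)$.

\medskip\noindent\emph{Case 3: $z=sd$ for some $s\in\R$.}
By~\eqref{eq:top}, $x+f\in V_S(z)$ whenever $\psi(x)<\beta s$. Such points $x$ exist, since $\psi$ is unbounded below on $\R d$. By (C3), there is $\lambda\geq0$ with
\[
\inner{x+f-sd}{z^*}\leq\lambda\big(\psi(x)-\beta s\big),\qquad\forall\,x\in H.
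\]
If $\lambda>0$, then $z^*\in\lambda S(z)$, by~\eqref{eq:S}. If $\lambda=0$, then $z^*$ is a non-positive multiple of $h^*$, so $z^*\in N_C(z)$.

\medskip\noindent\emph{Case 4: $0<w\leq1$.}
For $\sigma\in\R$, let $x_\sigma=(u-v\sigma d)/w$, so that $z-\sigma d=w(x_\sigma+f-\sigma d)$. Using in~\eqref{eq:S} an affine minorant of $\psi-\beta\sigma$ which is exact at $x_\sigma$, we see that $\sigma d\in V_S(z)$ whenever
\[
\chi(\sigma):=\psi(x_\sigma)-\beta\sigma>0.
\]
The difference quotients of $\chi$ lie within $v/w$ of $-\beta/w$, so $\chi$ is a homeomorphism of $\R$. Let $s$ be its zero, and put $x=x_s$. Then $s=\psi(x)/\beta$ and $z=vsd+w(x+f)$. Since $sd$ is in the closure of $V_S(z)$,
\begin{equation}\label{eq:ray}
\inner{x+f-sd}{z^*}\geq0.
\end{equation}

Consider the continuous convex function $\Phi=\alpha^*|_H+vg+w\varphi$, and let $n\in H$ satisfy $\Phi'(x;n)<0$. One of the vectors $\pm d$ has this property. Evaluate the expression in~\eqref{eq:top} at the point $x+\varepsilon n$, with $\rho=0$ and $\eta_\varepsilon\in\partial\varphi(x+\varepsilon n)$. As $u-wx=vsd$ and $\beta s=\psi(x)$, its value is
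\[
-w\varepsilon\inner{n}{\alpha^*|_H+\eta_\varepsilon}-v\big(\psi(x+\varepsilon n)-\psi(x)\big)=-\varepsilon\Phi'(x;n)+o(\varepsilon),
\]
by (C2). So, for all small $\varepsilon>0$, we have $x+\varepsilon n+f\in V_S(z)$, and thus
\[
v\inner{x+f-sd}{z^*}+\varepsilon\inner{n}{z^*}\leq0.
\]
In view of~\eqref{eq:ray}, this gives $\inner{n}{z^*}\leq0$. If $v>0$, it also gives equality in~\eqref{eq:ray}, on letting $\varepsilon\downarrow0$. Now (C3), applied to $\Phi'(x;\cdot)$, and (C1) provide $\lambda\geq0$, $\xi\in\partial g(x)$ and $\eta\in\partial\varphi(x)$ such that
\[
z^*|_H=\lambda(\alpha^*|_H+v\xi+w\eta).
\]
If $w<1$, we conclude that $(z,z^*)\in\cone(R)$. If $w=1$, then $z=x+f$, and~\eqref{eq:ray} becomes $\inner{x+f}{z^*}\geq\lambda\beta s=\lambda\psi(x)$. For $\lambda>0$ this means that $z^*\in\lambda S(z)$. For $\lambda=0$ it means that $z^*$ is a non-negative multiple of $h^*$, so $z^*\in N_C(z)$.
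\end{proof}

\subsection{Sufficient sets of perturbations}

We return to an arbitrary real Banach space $X\neq\{0\}$.

\begin{theorem}\label{teo:slab}
For every slab $\Sigma\subset X^*$ there exists a non-monotone operator $T:X\tos X^*$ such that $T+\alpha^*$ is pre-maximal quasimonotone for all $\alpha^*\in X^*\setminus\Sigma$.
\end{theorem}
\begin{proof}
Using~\eqref{eq:transl} and rescaling the direction, we may assume that $\Sigma=\{\alpha^*:|\inner{d}{\alpha^*}|<4\}$. If $\dim X\geq2$, the operator~\eqref{eq:T} has the required properties, by Propositions~\ref{pro:qm}, \ref{pro:R} and~\ref{pro:polar} and Lemma~\ref{lem:crit}.

If $X=\R d$, take $T=X\times\{z^*:|\inner{d}{z^*}|\leq1\}$, which is not monotone. Let $\alpha^*\notin\Sigma$ and $\beta=\inner{d}{\alpha^*}$. Then $V_{T+\alpha^*}(z)=\{z-t\beta d:t>0\}$. Hence both $T+\alpha^*$ and its polar are contained in $X\times\{z^*:\beta\inner{d}{z^*}\geq0\}$, which is quasimonotone.
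\end{proof}

The following is the optimal form of~\cite[Proposition~4.12]{BC}, as far as the set of perturbations is concerned.

\begin{theorem}\label{teo:general}
For $A\subset X^*$, the statements below are equivalent:
\begin{enumerate}
\item every operator $T:X\tos X^*$ with $A\subset P(T)$ is pre-maximal monotone;
\item every operator $T:X\tos X^*$ with $A\subset P(T)$ is monotone;
\item $A$ meets every slab, that is, $\inner{d}{A}$ is dense in $\R$ for all $d\in X\setminus\{0\}$.
\end{enumerate}
\end{theorem}
\begin{proof}
Item {\it 1} trivially implies {\it 2}, and {\it 2} implies {\it 3} by Theorem~\ref{teo:slab}. If {\it 3} holds and $A\subset P(T)$, then $T\cup T^\mu$ is monotone, by Lemma~\ref{lem:slab}. This gives {\it 1}.
\end{proof}

For instance, these statements fail when $A$ is bounded, when $A$ is a proper weak$^*$-closed affine subspace, and when $X=\R^n$ and $A=\varepsilon\mathbb{Z}^n$, however small $\varepsilon>0$ is.

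\section{On monotone operators}

We now assume monotonicity, and ask only for the uniqueness of the maximal monotone extension.

\subsection{Operators with several maximal monotone extensions}

The duality product is the quadratic form of the symmetric bilinear form
\[
[(x,x^*),(y,y^*)]=\tfrac12\big(\inner{x}{y^*}+\inner{y}{x^*}\big).
\]
The \emph{Fitzpatrick function}~\cite{F} of a non-empty operator $T$ is
\[
F_T(p)=\sup_{m\in T}\big(2[p,m]-\pi(m)\big)=\pi(p)-\inf_{m\in T}\pi(p-m),\qquad p\in X\times X^*.
\]
It is convex, and $T^\mu=\{F_T\leq\pi\}$. We write $\dom F_T=\{F_T<\infty\}$.

In the next three lemmas we suppose that $T$ is monotone, that $P(T)\neq\emptyset$, and that there are $e=(d,d^*)$ and $k>0$ with
\begin{equation}\label{eq:norm}
\pm e\in T^\mu,\qquad\pi(e)=-k^2.
\end{equation}
Note that $T\neq\emptyset$, since $\emptyset^\nu=X\times X^*$ is not quasimonotone. Let $W$ be the linear span of $\dom F_T$, with no closure taken, and put
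\[
W_0=\{n\in W:[n,e]=0\},\qquad\Omega=\{F_T<\pi\}\subset T^\mu.
\]
Then $T\subset T^\mu\subset W=\R e\oplus W_0$. By convexity $F_T(0)\leq-k^2$, so $0\in\Omega$. If $p\in\Omega$ and $K$ is the convex hull of a finite subset of $\dom F_T$, then
\begin{equation}\label{eq:open}
(1-\lambda)p+\lambda K\subset\Omega\quad\text{for all small }\lambda>0.
\end{equation}
Indeed, on this set $F_T\leq(1-\lambda)F_T(p)+\lambda\max_KF_T$, while $\pi$ tends to $\pi(p)$ uniformly as $\lambda\downarrow 0$. Taking $p=0$, we see that $\Omega$ spans $W$.

Given $\alpha^*\in P(T)$ and $p=(x,x^*)$, consider the linear functional
\[
\ell_p(u,u^*)=\inner{u}{x^*+\alpha^*},\qquad(u,u^*)\in X\times X^*.
\]

\begin{lemma}\label{lem:index}
For all $\alpha^*\in P(T)$, $p\in\Omega$ and $n\in W_0$,
\begin{equation}\label{eq:cs}
k^2\ell_p(n)^2\leq\ell_p(e)^2\,\pi(n).
\end{equation}
Moreover, $\pi\geq0$ on $W_0$.
\end{lemma}
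\begin{proof}
We begin by observing that, for any $p,m\in X\times X^*$,
\begin{equation}\label{eq:mid}
p\pm m\in T^\mu,\quad\ell_p(m)=0\quad\Longrightarrow\quad\pi(m)\geq0.
\end{equation}
To see this, write $p=(x,x^*)$ and $m=(u,u^*)$. The two pairs $(x\pm u,x^*+\alpha^*\pm u^*)$ belong to $(T+\alpha^*)^\mu\subset(T+\alpha^*)^\nu$, so they are quasimonotonically related. Both terms of the corresponding minimum equal $-2\pi(m)$, and~\eqref{eq:mid} follows.

Let $p\in\Omega$ and $n\in W_0$. Choose a finite subset of $\dom F_T$ which contains $0$ and whose span contains $e$ and $n$. Let $K$ be its convex hull, let $q$ be in the relative interior of $K$, and set
\[
p_\lambda=(1-\lambda)p+\lambda q,\qquad m_\lambda=\ell_{p_\lambda}(e)\,n-\ell_{p_\lambda}(n)\,e.
\]
By~\eqref{eq:open}, for each small $\lambda>0$ there is $\varepsilon>0$ with $p_\lambda\pm\varepsilon m_\lambda\in\Omega$. Since $\ell_{p_\lambda}(m_\lambda)=0$, it follows from~\eqref{eq:mid} that
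\[
0\leq\pi(m_\lambda)=\ell_{p_\lambda}(e)^2\pi(n)-k^2\ell_{p_\lambda}(n)^2.
\]
Letting $\lambda\downarrow0$ we obtain~\eqref{eq:cs}. Finally, \eqref{eq:norm} and~\eqref{eq:mid} show that $\ell_0(e)\neq0$, so~\eqref{eq:cs} with $p=0$ gives $\pi(n)\geq0$.
\end{proof}

\begin{lemma}\label{lem:product}
There are linear subspaces $L\subset X$ and $M\subset X^*$ such that $W=L\times M$ and $P(T)\subset M$.
\end{lemma}
\begin{proof}
Let $\alpha^*\in P(T)$ and $p=(x,x^*)\in\Omega$. Write an arbitrary $m\in T$ as $m=se+n$, with $s\in\R$ and $n\in W_0$, and put $r=\sqrt{\pi(n)}$. From $\pi(m\pm e)\geq0$ we get $r\geq k(|s|+1)$. Hence
\[
\pi(m)=(r-k|s|)(r+k|s|)\geq k(r+k|s|).
\]
Together with~\eqref{eq:cs}, this yields
\[
|\ell_p(m)|\leq|\ell_p(e)|\Big(|s|+\frac rk\Big)\leq\frac{|\ell_p(e)|}{k^2}\,\pi(m).
\]
Consequently, for small $\varepsilon>0$,
\[
F_T\big(0,\varepsilon(x^*+\alpha^*)\big)=\sup_{m\in T}\big(\varepsilon\ell_p(m)-\pi(m)\big)\leq0,
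\]
and so $(0,x^*+\alpha^*)\in W$. The choice $p=0$ gives $(0,\alpha^*)\in W$. By subtraction, $(0,x^*)$ and $(x,0)$ belong to $W$ for every $(x,x^*)\in\Omega$. Since $\Omega$ spans $W$, we can take $L=\{x:(x,0)\in W\}$ and $M=\{x^*:(0,x^*)\in W\}$.
\end{proof}

\begin{lemma}\label{lem:dim}
$\dim M\leq2$.
\end{lemma}
\begin{proof}
Put $L_0=\{u\in L:\inner{u}{d^*}=0\}$ and $M_0=\{h^*\in M:\inner{d}{h^*}=0\}$. As $\inner{d}{d^*}\neq0$, we have $L=\R d\oplus L_0$ and $M=\R d^*\oplus M_0$. If $u\in L_0$ and $h^*\in M_0$, then $(u,\pm h^*)\in W_0$, so $\inner{u}{h^*}=0$ by Lemma~\ref{lem:index}. Thus the elements of $M_0$ vanish on $L$, which contains $\dom(T)$.

Suppose that $h_1^*,h_2^*\in M_0$ are linearly independent. Choose $x_1,x_2\in X$ with $\inner{x_i}{h_i^*}=0$ and $\inner{x_1}{h_2^*}=\inner{x_2}{h_1^*}=1$. Then $\inner{y-x_i}{h_i^*}=0$ for all $y\in\dom(T)$, so $(x_i,h_i^*)\in(T+\alpha^*)^\nu$ for every $\alpha^*$. On the other hand,
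\[
\inner{x_2-x_1}{h_1^*}=\inner{x_1-x_2}{h_2^*}=1.
\]
This contradicts $P(T)\neq\emptyset$. Hence $\dim M_0\leq1$.
\end{proof}

\begin{theorem}\label{teo:plane}
Let $T:X\tos X^*$ be monotone but not pre-maximal monotone, with $P(T)\neq\emptyset$. Then there are an affine subspace $\Pi\subset X^*$ of dimension at most two, and a slab $\Sigma$ whose direction is not constant on $\Pi$, such that
\[
-\ran(T)\subset\Pi\qquad\text{and}\qquad P(T)\subset\Pi\setminus\Sigma.
\]
\end{theorem}
\begin{proof}
There are two elements of $T^\mu$ which are not monotonically related. The monotone polar commutes with translations of $X\times X^*$ and, by~\eqref{eq:transl}, the statement is invariant under them. So we may assume that the midpoint of these two elements is the origin, that is, that~\eqref{eq:norm} holds. Take $\Pi=M$. By Lemmas~\ref{lem:product} and~\ref{lem:dim}, this linear subspace has dimension at most two and contains $\pm\ran(T)$ and $P(T)$. It also contains $d^*$, so $\inner{d}{\cdot}$ is not constant on it. Lemma~\ref{lem:slab}, applied to $\pm e$, provides a slab with direction $d$ which is disjoint from $P(T)$.
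\end{proof}

\begin{corollary}\label{cor:four}
A monotone operator $T:X\tos X^*$ is pre-maximal monotone in each of the following cases:
\begin{enumerate}
\item $T+\alpha^*$ is pre-maximal quasimonotone for four affinely independent $\alpha^*\in X^*$;
\item $T+\alpha^*$ is pre-maximal quasimonotone for one $\alpha^*\in X^*$, and $\ran(T)$ contains four affinely independent points.
\end{enumerate}
\end{corollary}

\subsection{Sufficient sets for monotone operators}

By a \emph{plane} we mean a two-dimensional affine subspace $\Pi\subset X^*$. A \emph{strip} of $\Pi$ is its intersection with a slab whose direction is not constant on $\Pi$.

\begin{example}[A plane without a strip is not enough]\label{ex:plane}
Let $\Pi\cap\Sigma$ be a strip of a plane $\Pi$. We construct a monotone operator $T$, not pre-maximal monotone, with $-\ran(T)\subset\Pi$ and $\Pi\setminus\Sigma\subset P(T)$.

By~\eqref{eq:transl}, we may assume that $0\in\Pi$ and $\Sigma=\{\alpha^*:|\inner{d}{\alpha^*}|<2\}$. Take a basis $h_1^*,h_2^*$ of $\Pi$ with $\inner{d}{h_1^*}=1$ and $\inner{d}{h_2^*}=0$. Let $H=\ker h_2^*$, and define
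\[
T(x)=\begin{cases}
h_1^*+\R h_2^*,&\text{if }x\in H\text{ and }\inner{x}{h_1^*}\geq1,\\
-h_1^*+\R h_2^*,&\text{if }x\in H\text{ and }\inner{x}{h_1^*}\leq-1,\\
\emptyset,&\text{otherwise.}
\end{cases}
\]
This operator is monotone. The pairs $(d,-h_1^*)$ and $(-d,h_1^*)$ belong to $T^\mu$ and are not monotonically related, so $T$ is not pre-maximal monotone.

Let $\alpha^*=\beta h_1^*+\gamma h_2^*$ with $|\beta|\geq2$, and put $\delta=\sgn\beta$. The operators
\[
S=T+\alpha^*\qquad\text{and}\qquad R=H\times(\delta h_1^*+\R h_2^*)
\]
are monotone. Let $(z,z^*)\in S^\nu$. If $z\notin H$, then $V_S(z)=\dom(T)$, whose convex hull is $H$, and~\eqref{eq:V} gives $z^*\in N_H(z)$. If $z\in H$, then $V_S(z)$ contains the half-space $\{x\in H:\delta\inner{x}{h_1^*}\leq-c\}$ of $H$, for $c$ large. As $z^*$ is bounded above on it, $z^*|_H=\lambda\delta h_1^*|_H$ with $\lambda\geq0$. Thus $(z,z^*)$ belongs to $\cone(R)$ if $\lambda>0$, and to $N_H$ if $\lambda=0$. By Lemma~\ref{lem:crit} with $C=H$, we conclude that $\alpha^*\in P(T)$.
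\end{example}

\begin{theorem}\label{teo:monotone}
Let $\dim X\geq2$. For $A\subset X^*$, the statements below are equivalent:
\begin{enumerate}
\item every monotone operator $T:X\tos X^*$ with $A\subset P(T)$ is pre-maximal monotone;
\item whenever a plane $\Pi$ contains $A$, every strip of $\Pi$ meets $A$.
\end{enumerate}
\end{theorem}
\begin{proof}
If {\it 2} fails, then so does {\it 1}, by Example~\ref{ex:plane}. Assume {\it 2}, so that in particular $A\neq\emptyset$. If a monotone operator $T$ with $A\subset P(T)$ were not pre-maximal monotone, Theorem~\ref{teo:plane} would give $A\subset\Pi\setminus\Sigma$. After enlarging $\Pi$ to a plane if necessary, this contradicts {\it 2}.
\end{proof}

A bounded subset of a plane always misses one of its strips. Hence neither occurrence of the number four in Corollary~\ref{cor:four} can be replaced by three, and we obtain our last result.

\begin{corollary}
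If $\dim X\geq3$, a bounded set $A\subset X^*$ satisfies item {\it 1} of Theorem~\ref{teo:monotone} if, and only if, it contains four affinely independent points. If $\dim X=2$, a set $A\subset X^*$ satisfies that item if, and only if, it meets every slab.
\end{corollary}

\end{document}
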